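# Exhaustive Search Is Essentially Optimal for Block Clustering Under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

We determine the time needed to solve least-squares block clustering globally, assuming the strong exponential time hypothesis. Consider an $n\times m$ matrix with $K$ row clusters and $L$ column clusters. For fixed $K,L\ge2$, enumerating the row partitions takes time $K^n$ up to a polynomial factor, and we prove that no algorithm runs in time $O((K-\delta)^n)$. When $K$ and $L$ are part of the input and $m=O(n)$, enumeration takes time $n^{(1+o(1))n}$, and we prove that no algorithm runs in time $O(n^{(1-\delta)n})$. Both lower bounds hold for $m\le Cn$, where $C$ depends on $\delta$ and, in the first case, on $K$ and $L$. For square matrices and sufficiently large $K=L$, the weaker exponential time hypothesis gives the lower bound $K^{\Omega(n)}$. One-mode clustering, by contrast, is solvable in time $2^{O(n)}$ on such matrices for every $K$.

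## 1 Introduction

Block clustering, also called two-mode clustering or co-clustering, summarizes a data matrix by grouping its rows and its columns at the same time. This letter asks how much computation is needed to find the best such summary.

Let $X=(x_{ij})$ be an $n\times m$ matrix whose rows are objects and whose columns are features. A block clustering is described by:

- a matrix $P\in\{0,1\}^{n\times K}$ that assigns each row to one of $K$ nonempty clusters;
- a matrix $Q\in\{0,1\}^{m\times L}$ that assigns each column to one of $L$ nonempty clusters;
- a matrix $V\in\mathbb R^{K\times L}$ that holds one value per block.

Write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, and let $\|\cdot\|$ be the associated norm. The squared error is

$$f(P,Q,V)=\|X-PVQ^T\|^2, \tag{1.1}$$

and the block clustering problem is

$$\min_{P,Q,V} f(P,Q,V). \tag{1.2}$$

For $L=m$, problem 1.2 is one-mode $K$-means clustering, which is NP-hard (Aloise, Deshpande, Hansen, & Popat, 2009). In practice, problem 1.2 is treated by local methods with many restarts. These include two-mode K-means (van Rosmalen, Groenen, Trejos, & Castillo, 2009) and the difference of convex functions (DC) algorithm of Le, Le Thi, Pham Dinh, and Huynh (2013), who note the lack of an efficient global method. Clustering the two modes separately loses at most twice the approximation ratio of the one-mode algorithm used (Puolamäki, Hanhijärvi, & Garriga, 2008; Anagnostopoulos, Dasgupta, & Kumar, 2012), but it need not give a global solution.

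The usual explanation of the difficulty is the number of partitions. That explanation is insufficient. One-mode clustering has as many as $n^{(1-o(1))n}$ partitions, yet dynamic programming solves it in time $3^n$, up to a polynomial factor, for every $K$ (Jensen, 1969). For block clustering, the evident global method lists all row partitions and solves a one-mode problem on the columns for each. Can dynamic programming, branch and bound, or a continuous reformulation avoid this list?

We show that, in the worst case, they cannot. The assumptions are the exponential time hypothesis (ETH) and its strong form (SETH), recalled in section 2.

- Under SETH, for all fixed $K,L\ge2$, the base $K$ in the running time $K^n$ is optimal. Any given smaller base is excluded already for $m=O(n)$ (theorem 1).
- Under SETH, when $K$ and $L$ are part of the input, the leading constant in the exponent of $n^{n}$ is optimal. Any given smaller constant is excluded already for $m=O(n)$, where both one-mode problems take time $2^{O(n)}$ (theorem 2).
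- Under ETH, square matrices require time $K^{\Omega(n)}$ for all sufficiently large fixed $K=L$, and time $n^{\Omega(n)}$ in general (theorem 3).

The closest earlier lower bounds concern other problems. Cygan et al. (2017) exclude time $2^{o(n\log n)}$ for graph homomorphism and subgraph isomorphism under ETH. A recent preprint gives an ETH lower bound for exact one-mode clustering in terms of the dimension and the number of clusters ("Exact Euclidean $k$-means," 2026). These bounds leave the constant in the exponent undetermined. We know of no earlier determination of the exponent for problem 1.2.

The proofs use DC decomposition, error bounds, and exact penalty, which Le et al. (2013) used to design their algorithm. Several other ingredients are borrowed. Encoding groups of Boolean variables over a larger alphabet is standard under SETH (Lokshtanov, Marx, & Saurabh, 2018). Identifying neighbors by colors and guessing class sizes come from Cygan et al. (2017). Representing hyperedges by indicator vectors, so that good clusters are stars, follows Awasthi, Charikar, Krishnaswamy, and Sinop (2015). The main new difficulty is that a sharp bound requires almost every row to carry almost $\log_2K$ bits, while the prototypes $V$ and the cluster sizes remain free to adapt.

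Section 2 recalls the enumeration bounds and the hypotheses. Section 3 treats fixed $K$ and $L$. Section 4 treats many clusters and square matrices, and section 5 concludes.

## 2 A Projection Formulation of the Block Clustering Problem 1.2

We identify $P$ and $Q$ with partitions. Let $\Pi_P$ be the matrix whose $(i,i')$ entry is $1/|C|$ if $i$ and $i'$ lie in the same cluster $C$, and $0$ otherwise. It is the orthogonal projection onto the vectors that are constant on each cluster. Its trace is $K$, and it fixes the all-ones vector $\mathbf 1$.

The best prototypes are the block means. Hence $\min_Vf(P,Q,V)=\|X\|^2-e_X(P,Q)$, where

$$e_X(P,Q):=\|\Pi_PX\Pi_Q\|^2=\sum_{C\in P}\sum_{D\in Q}\frac{1}{|C||D|}\Big(\sum_{i\in C,\,j\in D}x_{ij}\Big)^2. \tag{2.1}$$

Solving problem 1.2 therefore means maximizing $e_X$. The following bounds are immediate from known one-mode algorithms.

**Lemma 1.** *Up to factors polynomial in the input size, problem 1.2 can be solved in time $K^n3^m$, and in time $K^n$ if $K$ and $L$ are fixed.*

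**Proof.** List the at most $K^n$ row partitions. For a given $P$, expression 2.1 is a sum of one term per column cluster, so dynamic programming over subsets maximizes it in time $3^m$. The same subproblem is also an $L$-means problem for $m$ points in $\mathbb R^K$, which takes polynomial time for fixed $K$ and $L$ (Inaba, Katoh, & Imai, 1994). ∎

A *$(k,\Delta)$-formula* is a Boolean formula in conjunctive normal form in which each clause has between one and $k$ literals and each variable occurs in at most $\Delta$ clauses. We write $N$ for the number of variables and always assume that $N$ is large. By the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), the hypotheses of Impagliazzo and Paturi (2001) can be stated as follows.

- **ETH.** There are $\eta>0$ and $\Delta$ such that satisfiability of $(3,\Delta)$-formulas cannot be decided in time $O(2^{\eta N})$.
- **SETH.** For every $\eta>0$ there are $k$ and $\Delta$ such that satisfiability of $(k,\Delta)$-formulas cannot be decided in time $O(2^{(1-\eta)N})$.

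All matrices constructed below have polynomially bounded rational entries with a polynomially bounded common denominator. After scaling, our three theorems therefore hold for integer entries bounded by a polynomial in $n$.

## 3 DC Decomposition and the Lower Bound for Fixed Numbers of Clusters

**Theorem 1.** *Assume SETH. Fix $K,L\ge2$ and $0<\delta<1$. There is a constant $C$ such that no algorithm solves problem 1.2 in time $O((K-\delta)^n)$ on all $n\times m$ matrices with $m\le Cn$.*

### 3.1 A Continuous Formulation of Satisfiability

Fix a large integer $b$. We use the pigeonhole argument of Behrend (1946). On $\{0,\dots,K-1\}^b$, the pair formed by the sum and the sum of squares of the coordinates takes at most $b^2K^3$ values. Some value is therefore shared by at least $2^r$ vectors, where

$$r=\lfloor\log_2(K^{b-3}/b^2)\rfloor. \tag{3.1}$$

Take $2^r$ such vectors, multiply them by $b$, and subtract their common mean from every coordinate. The resulting set $\mathcal A\subset\mathbb Z^b$ consists of vectors with sum zero and equal norms. All their entries belong to one $K$-element subset of $U:=\mathbb Z\cap[-bK,bK]$.

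Let a $(k,\Delta)$-formula be given. Split its variables into groups of $r$, adding unused variables if necessary, and identify the assignments of each group with $\mathcal A$. Put $n=b\lceil N/r\rceil$. An assignment becomes a vector $z\in\mathcal A^{n/b}\subset\mathbb R^n$. Every such vector is orthogonal to $\mathbf 1$, has at most $K$ distinct entries, and has the same squared norm $\rho=O(n)$. Until the end of the proof of lemma 4, implied constants depend only on $K,b,k,\Delta$.

The satisfying assignments are described by $O(n)$ constraints of the form $z_J\in\mathcal R$, where $|J|\le kb$ and $\emptyset\ne\mathcal R\subset U^J$. There is one constraint for each group, with $\mathcal R=\mathcal A$, and one for each clause. Each coordinate occurs in $O(1)$ constraints.

We build a multiset $\mathcal F$ of pairs $(a,S)$, with $a\in\mathbb Z^n$ and $S\subset\mathbb Z$ finite, in three stages.

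1. For each constraint, take the $2^{|J|}$ vectors $a$ supported on $J$ whose successive entries on $J$ are $\pm1,\pm|U|,\dots,\pm|U|^{|J|-1}$. Pair each with $S=\{\langle a_J,z\rangle:z\in\mathcal R\}$. Each of these linear forms is injective on $U^J$, and the sum of the matrices $aa^T$ is diagonal.
2. For each coordinate $i$, add a pair $(e_i,U_i)$, where $e_i$ is the $i$th unit vector and $U_i\supset U$ is an integer interval of bounded length. Choose its endpoints so that the first equality in equation 3.2 holds.
3. For each $i$, add one or more copies of $(e_i,U)$ so that the second equality holds with an integer $\lambda=O(1)$. This does not affect the first equality, because $U$ is symmetric.

We obtain

$$\sum_{(a,S)\in\mathcal F}(\min S+\max S)\,a=0,\qquad \sum_{(a,S)\in\mathcal F}aa^T=\lambda I. \tag{3.2}$$

With $d(t,S)$ denoting the distance from $t$ to $S$, define

$$\varphi(w)=\frac1\lambda\sum_{(a,S)\in\mathcal F}d(\langle a,w\rangle,S)^2,\qquad w\in\mathbb R^n.$$

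This function vanishes at every satisfying assignment. By equation 3.2, $\sqrt\varphi$ is 1-Lipschitz. We also need an error bound.

**Lemma 2.** *For all $w\in\mathbb R^n$, we have $(\|w\|-\sqrt\rho)^2=O(\varphi(w))$. If the formula is unsatisfiable, then $\varphi(w)>0$ for all $w$.*

**Proof.** Let $z$ be a nearest point of $U^n$ to $w$. The pairs $(e_i,U)$ give $\|w-z\|^2\le\lambda\varphi(w)$, and the Lipschitz property then gives $\varphi(z)=O(\varphi(w))$. By injectivity and integrality, each constraint violated by $z$ contributes at least $1/\lambda$ to $\varphi(z)$. This proves the second assertion.

It also shows that only $O(\varphi(w))$ groups of $z$ lie outside $\mathcal A$. Replacing them by elements of $\mathcal A$ produces a vector of norm $\sqrt\rho$ at squared distance $O(\varphi(w))$ from $w$. ∎

### 3.2 DC Decomposition of $\varphi$

A squared distance function is a squared norm minus a convex function (Asplund, 1969). In our case the convex function is a sum of absolute values.

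**Lemma 3.** *One can compute vectors $a_j$ and numbers $\theta_j$, for $1\le j\le m_0=O(n)$, and a number $c_0=O(n)$, such that*

$$\varphi(w)=\|w\|^2+c_0-2\sum_{j=1}^{m_0}|\langle a_j,w\rangle+\theta_j|. \tag{3.3}$$

*The $\theta_j$ and the entries of the $a_j$ are $O(1)$. Each $a_j$ has at most $kb$ nonzero entries and norm at least $1/(2\lambda)$. Each coordinate is nonzero in $O(1)$ of the $a_j$.*

**Proof.** For $S=\{s_0<\dots<s_p\}$, we have

$$
\begin{aligned}
t^2-d(t,S)^2&=\max_{s\in S}(2st-s^2)\\
&=\sum_{h=1}^p\Big|(s_h-s_{h-1})t-\frac{s_h^2-s_{h-1}^2}{2}\Big|+(s_0+s_p)t-\frac{s_0^2+s_p^2}{2}.
\end{aligned}
$$

Indeed, the last two expressions agree for large $t$ and have the same changes of slope at the midpoints of consecutive elements of $S$.

Substitute $t=\langle a,w\rangle$, sum over $\mathcal F$, and divide by $\lambda$. By equation 3.2, the squares sum to $\|w\|^2$ and the linear terms cancel. This gives equation 3.3, with vectors $(s_h-s_{h-1})a/(2\lambda)$ and numbers $-(s_h^2-s_{h-1}^2)/(4\lambda)$. The stated bounds follow from the construction of $\mathcal F$. ∎

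### 3.3 The Data Matrix

The constant terms $\theta_j$ will be carried by the direction $u=\mathbf 1/\sqrt n$. Every $\Pi_P$ fixes $u$, so this uses no additional row cluster.

Let $\bar a_j$ be the projection of $a_j$ onto $u^\perp$. For $n\ge2kb$, we have

$$\|\bar a_j\|^2\ge(1-kb/n)\|a_j\|^2\ge c_1:=1/(8\lambda^2).$$

Let $\nu$ be a sufficiently large integer constant, and set

$$M=\nu^2\sqrt n,\qquad R=\nu^3n,\qquad h^*=\frac{c_0-\rho}{2},\qquad M'=M-\frac{h^*}{M},\qquad T=M^2+\rho.$$

The matrix $X$ has the $m=2(m_0+R)$ columns $\pm x_j$, where

$$x_j=\bar a_j+\frac{\theta_j}{M}u\quad(j\le m_0),\qquad x_j=\frac{M'}{R}u\quad(m_0<j\le m_0+R).$$

Its entries are rational.

**Lemma 4.** *For $K$ row clusters and two column clusters, $\max e_X\ge4T/m$ if and only if the formula is satisfiable.*

**Proof.** Describe $Q$ by a vector $q\in\{-1,1\}^m$, and let $\tau=|\langle q,\mathbf 1\rangle|/m<1$. Let $\sigma_j\in\{-1,0,1\}$ be half the difference between the signs given to $x_j$ and to $-x_j$. Put $y=\sum_j\sigma_jx_j$, so that $Xq=2y$. Since $X\mathbf 1=0$ and the range of $\Pi_Q$ is spanned by $\mathbf 1$ and $q$,

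$$e_X(P,Q)=\frac4m\cdot\frac{\|\Pi_Py\|^2}{1-\tau^2},\qquad \tau\le\frac{\#\{j:\sigma_j=0\}}{m_0+R}. \tag{3.4}$$

**Step 1. A satisfying assignment.** Let $z$ encode one, and put $w=z+Mu$. Then $\|w\|^2=T$, and $w$ has at most $K$ distinct entries. Choose $P$ with $\Pi_Pw=w$. For $j\le m_0$, choose $\sigma_j=\pm1$ according to the sign of $\langle a_j,z\rangle+\theta_j$. Put $\sigma_j=1$ for $j>m_0$. Then $\tau=0$, and equation 3.3 gives

$$\langle y,w\rangle=\frac{\rho+c_0}{2}+M'M=T.$$

Hence $\|\Pi_Py\|^2\ge\langle y,w\rangle^2/\|w\|^2=T$, as required.

In the remaining steps the formula is unsatisfiable.

**Step 2. A bound for the first $m_0$ pairs.** For $\sigma\in\{-1,0,1\}^{m_0}$, put

$$v=\sum_{j\le m_0}\sigma_j\bar a_j,\qquad h=\sum_{j\le m_0}\sigma_j\theta_j,\qquad H=M+\frac{h-h^*}{M},$$

and

$$\Phi(\sigma)=\Big\|M'u+\sum_{j\le m_0}\sigma_jx_j\Big\|^2=\|v\|^2+H^2.$$

The quantities $\|v\|^2$, $|h|$, $|h^*|$, and $\varphi(v)$ are all $O(n)$. For large $\nu$, both $H$ and $M'$ therefore lie in $[0.99M,1.01M]$. We may also assume $T\le1.01M^2$ and $m_0\le0.01R$.

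Apply equation 3.3 at $w=v$. The sum of absolute values is at least $\|v\|^2+h$, so

$$2(h-h^*)\le\rho-\|v\|^2-\varphi(v).$$

Since $H>0$, it follows that

$$\Phi(\sigma)\le T-\varphi(v)+\frac{(\rho-\|v\|^2-\varphi(v))^2}{4M^2}.$$

By lemma 2, the numerator is $O(n\varphi(v))$. For large $\nu$, we get $\Phi(\sigma)\le T-\varphi(v)/2<T$.

Let $\zeta$ be the number of zeros of $\sigma$. Replacing them by independent random signs increases $\Phi$, in expectation, by $\sum_{\sigma_j=0}\|x_j\|^2\ge c_1\zeta$. Every outcome has $\Phi<T$, so

$$\Phi(\sigma)<T-c_1\zeta. \tag{3.5}$$

**Step 3. Nearly balanced column partitions.** Exchanging the two clusters if necessary, write $\sum_{j>m_0}\sigma_j=(1-\beta)R$ with $0\le\beta\le1$. Then $y=v+(H-\beta M')u$. By inequality 3.5,

$$\|y\|^2=\Phi(\sigma)-\beta M'(2H-\beta M')<T-c_1\zeta-\beta T/2.$$

At most $\beta R$ of the last $R$ numbers $\sigma_j$ vanish, so $\tau\le\beta+\zeta/R$.

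Suppose that $\tau\le1/4$. If $\beta\ge\zeta/R$, then $\tau^2\le2\beta\tau\le\beta/2$. Otherwise

$$\tau^2T\le\frac{4m_0T}{R^2}\,\zeta\le c_1\zeta,$$

because $m_0T/R^2=O(\nu^{-2})$. In both cases $\|y\|^2<T(1-\tau^2)$, and equation 3.4 gives $e_X<4T/m$.

**Step 4. Unbalanced column partitions.** Suppose that $\tau>1/4$. Write $X=X_1+X_2$, where $X_1$ retains the first $m_0$ pairs of columns and $X_2$ retains the others. Both matrices have zero row sums.

By lemma 3, the matrix with columns $a_j$ has bounded absolute row and column sums, and hence bounded operator norm. Also, $\sum_j\theta_j^2/M^2=O(1)$. Thus $X_1$ has operator norm $O(1)$, and $\|X_1\Pi_Q\|=O(1)$, independently of $\nu$.

By equation 3.4, $(1-\beta)R\le(1-\tau)(m_0+R)$. Consequently,

$$\|X_2\Pi_Q\|^2=\frac4m\cdot\frac{(1-\beta)^2M'^2}{1-\tau^2}\le\frac{4T}{m}\,1.01^4\,\frac{1-\tau}{1+\tau}\le0.64\,\frac{4T}{m}.$$

Since $4T/m\ge\nu$, the triangle inequality gives $e_X\le\|X\Pi_Q\|^2<4T/m$ for large $\nu$. ∎

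**Proof of theorem 1.** By equation 3.1, $r/b\to\log_2K$ as $b\to\infty$. Choose $b$ such that $(b/r)\log_2(K-\delta)\le1-\eta$ for some $0<\eta<1$, and take $k,\Delta$ from SETH for this $\eta$. The matrix $X$ has $m\le Cn$ columns for a constant $C$. For $L=2$, lemma 4 turns an $O((K-\delta)^n)$ algorithm into an $O(2^{(1-\eta)N})$ satisfiability algorithm, a contradiction.

For $L>2$, append the constant columns $\omega\mathbf 1,2\omega\mathbf 1,\dots,(L-2)\omega\mathbf 1$, where $\omega=\lceil3\|X\|\rceil$. If each new column forms its own cluster, the error is at most $\|X\|^2$. Otherwise some block contains two entries that differ by at least $2\|X\|$, and the error is at least $2\|X\|^2$. The optimal error is therefore that of $X$ with two column clusters. ∎

**Remark 1.** Suppose that SETH also holds for randomized algorithms. Then, for fixed $K,L\ge2$, no polynomial-time randomized heuristic finds a global solution with probability at least $(K-\delta)^{-n}$ on every matrix. Otherwise, repeating it and keeping the best result would contradict the randomized form of theorem 1 with $\delta/2$. Guessing the row partition and then optimizing the columns already succeeds with probability at least $K^{-n}$.

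## 4 Exact Penalty and the Lower Bounds for Many Clusters

In theorem 1, the constant $C$ grows with $K$, and clustering the columns alone is already hard. In the next two theorems, $m/n$ is bounded independently of $K$. Each mode alone can then be clustered in time $2^{O(n)}$, so the factor $\log K$ in the exponent comes from their interaction.

**Theorem 2.** *Assume SETH. Fix $1/2<\alpha\le1$ and $\delta>0$. There is a constant $C$ such that no algorithm solves problem 1.2 in time $O(n^{(\alpha-\delta)n})$ on all instances with $m\le Cn$ and $K\le n^\alpha$, where $K$ and $L$ are part of the input.*

By lemma 1, these instances can be solved in time $n^{(\alpha+o(1))n}$.

**Theorem 3.** *Assume ETH. There are constants $c>0$ and $K_0$ such that, for every fixed $K\ge K_0$, no algorithm solves problem 1.2 on $n\times n$ matrices with $L=K$ in time $O(K^{cn})$. If $K=L$ is part of the input, no algorithm solves it on $n\times n$ matrices in time $O(n^{cn})$.*

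### 4.1 A Labeling Problem with a Single Relation

A *labeling instance* consists of:

- a bipartite graph with sides $I,J$ and edge set $E$;
- disjoint label sets $\mathcal K$ and $\mathcal L$;
- a nonempty list of labels from $\mathcal K$ for each vertex of $I$, and from $\mathcal L$ for each vertex of $J$;
- a set $F\subset\mathcal K\times\mathcal L$ of forbidden pairs.

The instance is *feasible* if each vertex can be given a label from its list so that no edge receives a forbidden pair. The same relation $F$ applies to all edges, just as the same prototype matrix applies to all entries of $X$.

**Lemma 5.** *Fix $k$ and $\Delta$. Let $p\le r\le\log_2N$ be positive integers, with $p$ a power of two. A $(k,\Delta)$-formula can be transformed in polynomial time into a labeling instance that is feasible exactly when the formula is satisfiable, with*

$$|I|=\lceil N/r\rceil,\qquad |J|\le2k\Delta N/p,\qquad |\mathcal K|=k\Delta rp\,2^r,\qquad |\mathcal L|=(k\Delta r^2)^k\,2^{kp}.$$

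**Proof.** Repeat literals so that every clause has exactly $k$ ordered slots. Pack the variables into *words* with $r$ positions each. These words form $I$.

A word shares clauses with fewer than $k\Delta r$ other words. We can thus color the words with $k\Delta r$ colors so that distinct words meeting the same clause have different colors. The *type* of a clause records, for each slot, the position of its variable and the color of that variable's word. There are $(k\Delta r^2)^k$ types. Let $N_\kappa$ be the number of clauses of type $\kappa$, so that $\sum_\kappa N_\kappa\le\Delta N$.

**Step 1. Grouping the clauses.** Give each word $i$ a *key* $g(i)\in\{1,\dots,p\}$, with the keys uniform and pairwise independent. Fix a type $\kappa$, a slot $t$, and a key. Count the clauses of type $\kappa$ whose variable in slot $t$ lies in a word with that key.

A single word accounts for at most $\Delta$ of these clauses, because the type fixes the position. The count therefore has mean $N_\kappa/p$ and variance at most $\Delta N_\kappa/p$. By Chebyshev's inequality, the probability that some count exceeds its mean by $N^{2/3}$ is at most $k\Delta^2N^{-1/3}<1$. We find keys for which this does not happen by searching a pairwise independent sample space of polynomial size.

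Say that two clauses of the same type *conflict* if they have the same key in some slot. Greedy coloring divides the clauses of type $\kappa$ into at most $k(N_\kappa/p+N^{2/3})$ groups without conflicts. These groups form $J$. The number of types is polylogarithmic in $N$, so $|J|\le2k\Delta N/p$. Join a word to a group if it contains a variable of some clause in that group.

**Step 2. The labels.** A label in $\mathcal K$ consists of a color, a key, and $r$ bits. The list of a word contains all labels with its color and key.

A label in $\mathcal L$ consists of a type and a binary table indexed by pairs (slot, key). A clause reads the value of its variable in slot $t$ from the entry $(t,g(i))$, where $i$ is the word of that variable. Different clauses in a group read disjoint entries. The list of a group contains the labels of its type whose tables satisfy all its clauses.

A pair of labels is forbidden if there is a slot $t$ with both of the following properties:

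- The color recorded by the type for slot $t$ is the color of the first label.
- The first label's bit at the position recorded for slot $t$ differs from the table entry indexed by $t$ and the first label's key.

**Step 3. Equivalence.** In a feasible labeling, every table entry read by a clause agrees with the corresponding bit of a word. The words therefore define a satisfying assignment.

Conversely, given a satisfying assignment, use it to fill in the words and the table entries that are read. Fill the other entries arbitrarily. Consider an edge from word $i$ to a group, and a clause of that group that meets $i$. If slot $t$ has the color of $i$, the variable of this clause in slot $t$ belongs to $i$, by the choice of the coloring. The two compared bits are then values of the same variable. No edge receives a forbidden pair. ∎

### 4.2 An Exact Penalty for Lists and Cluster Sizes

Add the labels to the vertices as new elements, called *anchors*. The list of an anchor consists of itself. Put

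$$\hat I=I\cup\mathcal K,\qquad \hat J=J\cup\mathcal L,\qquad \hat n=|\hat I|,\qquad \hat m=|\hat J|.$$

A *size vector* assigns an integer $s_a\ge1$ to each anchor $a$, with sum $\hat n$ over $\mathcal K$ and sum $\hat m$ over $\mathcal L$. There are at most $2^{\hat n+\hat m}$ size vectors, and our reductions try them all. Fix one.

Let $\Omega$ be $\hat I$, $\hat J$, or their union. A partition of $\Omega$ is *admissible* if every cluster contains exactly one anchor $a$, has size $s_a$, and consists of elements whose lists contain $a$. A pair of admissible partitions of $\hat I$ and $\hat J$ defines a labeling from the lists. Every such labeling arises for some size vector.

Let $t=|\Omega|$. Let $W$ be any symmetric 0–1 matrix on $\Omega$ that is zero on pairs whose lists meet and one on all other pairs that contain an anchor. Let $D$ be diagonal, with entry $s_a^2$ at each anchor $a$ and zero elsewhere. We call $S=t^2W+D$ a *penalty matrix*.

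**Lemma 6.** *Let $P$ partition $\Omega$ into as many clusters as $\Omega$ has anchors. Then $\psi(P):=\langle S,\Pi_P\rangle-t$ is zero if $P$ is admissible and at least $1/t$ otherwise.*

**Proof.** If some cluster contains a pair on which $W=1$, then $P$ is not admissible and $\langle S,\Pi_P\rangle\ge2t$. Otherwise each cluster contains exactly one anchor, and all lists are respected. Writing $C_a$ for the cluster of $a$, we then have

$$\psi(P)=\sum_a\frac{s_a^2}{|C_a|}-t=\sum_a\frac{(s_a-|C_a|)^2}{|C_a|}.$$

The assertion follows. ∎

Put $\mu=|E|+1$. Define a matrix $Y$ on $\hat I\times\hat J$ with entry $1$ on each edge, entry $-\mu s_as_{a'}$ on each forbidden pair $(a,a')$, and zero elsewhere. Set

$$T_0=\mu^2\sum_{(a,a')\in F}s_as_{a'},\qquad \gamma=2(\hat n+\hat m)(\|Y\|^2+2).$$

By lemma 6, every inadmissible partition considered there satisfies

$$\gamma\psi\ge2\|Y\|^2+4. \tag{4.1}$$

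**Lemma 7.** *Let $P$ and $Q$ be admissible partitions of $\hat I$ and $\hat J$. If no edge receives a forbidden pair, then $e_Y(P,Q)\ge T_0$. Otherwise $e_Y(P,Q)\le T_0-2$.*

**Proof.** Let $E_{aa'}\le s_as_{a'}$ count the edges that receive the labels $(a,a')$. By equation 2.1,

$$e_Y(P,Q)=T_0-2\mu\sum_{(a,a')\in F}E_{aa'}+\sum_{a,a'}\frac{E_{aa'}^2}{s_as_{a'}}.$$

The last sum lies between $0$ and $|E|$. ∎

It remains to build the penalties into the data matrix.

### 4.3 Proof of Theorem 2

Decreasing $\delta$ strengthens the theorem, so assume $\alpha-\delta>1/2$. Take $k,\Delta$ from SETH for $\eta=\delta/3$. Apply lemma 5 with

$$r=\lfloor(\alpha-\delta/2)\log_2N\rfloor,$$

and with $p$ the largest power of two not exceeding $\delta\log_2N/(10k)$. Then

$$|J|=O(|I|),\qquad |\mathcal K|\le N^{\alpha-\delta/2+o(1)},\qquad d:=|\mathcal L|\le N^{\delta/5}.$$

**Step 1. Making the lists almost disjoint.** Choose a prime $q$ with $\sqrt N\le q\le2\sqrt N$, and regard $\mathcal L$ as a subset of the field $\mathbb F_q$. Give the vertices $j\in J$ distinct affine functions $g_j:\mathbb F_q\to\mathbb F_q$.

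Replace $\mathcal L$ by $\mathcal L'=\mathcal L\times\mathbb F_q$, and replace each label $\ell$ in the list of $j$ by $(\ell,g_j(\ell))$. Let the forbidden relation ignore the second component. Feasibility is unchanged. Apply section 4.2 to this new instance.

**Step 2. The column penalty with few rows.** Consider coordinates indexed by $\mathcal L'\times\{0,1\}$. For $j\in J$, define a 0–1 vector $b_j$ with one nonzero entry for each $\ell\in\mathcal L$. This entry is at $((\ell,g_j(\ell)),1)$ if $(\ell,g_j(\ell))$ is in the list of $j$, and at $((\ell,g_j(\ell)),0)$ otherwise. For an anchor $a\in\mathcal L'$, let $b_a$ have a one at $(a,1)$ and at $d-1$ new coordinates used by no other vector.

All these vectors have squared norm $d$. Distinct affine functions agree at no more than one point, so all other inner products are $0$ or $1$. The Gram matrix is therefore

$$(d-1)I+\mathbf 1\mathbf 1^T-W',$$

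where $W'$ satisfies the requirements of section 4.2. Let $S'=\hat m^2W'+D'$ be the corresponding penalty matrix on $\hat J$.

Form a matrix $B$ whose columns are these vectors multiplied by $\hat m\sqrt\gamma$. Then, in the column of each anchor $a$, replace one of the $d-1$ private entries by $\sqrt{\gamma(\hat m^2-s_a^2)}$. We obtain

$$B^TB=\gamma\hat m^2\big((d-1)I+\mathbf 1\mathbf 1^T\big)-\gamma S'.$$

For every partition $Q$ of $\hat J$ into $|\mathcal L'|$ clusters, $\|B\Pi_Q\|^2$ is thus a known constant minus $\gamma\psi(Q)$. Round $B$ to inverse polynomial precision so that this remains true up to an error of $1/4$. The number of rows of $B$ is only

$$n_0=(d+1)dq=O(N^{1/2+2\delta/5})=O(N^{\alpha-\delta/2}).$$

**Step 3. The row penalty.** Let $S$ be a penalty matrix on $\hat I$. Put

$$\lambda=\lceil\gamma\|S\|\rceil,\qquad A=\lambda I-\frac{\gamma}{2\lambda}S.$$

Then $AA^T=\lambda^2I-\gamma S+\gamma^2S^2/(4\lambda^2)$. For every partition $P$ of $\hat I$ into $|\mathcal K|$ clusters, $\|\Pi_PA\|^2$ is a known constant minus $\gamma\psi(P)$, up to an error of $1/4$.

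**Step 4. Assembling the matrix.** Let

$$X_0=\begin{pmatrix}Y&A\\ B&0\end{pmatrix},\qquad K=|\mathcal K|+n_0,\qquad L=|\mathcal L'|+\hat n.$$

Call the last $n_0$ rows and the last $\hat n$ columns *auxiliary*, and let $\omega=\lceil4\|X_0\|\rceil$. Obtain $X$ by adding $i\omega$ to every entry of the $i$th auxiliary row and $j\omega$ to every entry of the $j$th auxiliary column.

If every auxiliary row and column forms its own cluster, the added matrix is constant on each block. The error for $X$ then equals that for $X_0$ and is at most $\|X_0\|^2$. Otherwise some block contains two entries that differ by at least $2\|X_0\|$, and the error is at least $2\|X_0\|^2$.

An optimal solution therefore isolates the auxiliary rows and columns. On the remaining indices it maximizes

$$e_Y(P,Q)+\|\Pi_PA\|^2+\|B\Pi_Q\|^2.$$

Up to a known constant and an error of $1/2$, this is

$$e_Y(P,Q)-\gamma\psi(P)-\gamma\psi(Q).$$

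By inequality 4.1 and lemma 7, the maximum of the last expression is at least $T_0$ if a feasible labeling with the given sizes exists, and at most $T_0-2$ otherwise. Solving problem 1.2 for all size vectors thus decides satisfiability.

**Step 5. The running time.** The matrix $X$ has

$$n=\hat n+n_0=(1+o(1))\frac{N}{(\alpha-\delta/2)\log_2N}$$

rows and $m=\hat m+\hat n\le Cn$ columns, for a constant $C$. Moreover, $K\le n^\alpha$, and there are $2^{O(n)}=2^{o(N)}$ size vectors. Since

$$\frac{\alpha-\delta}{\alpha-\delta/2}\le1-\frac\delta2,$$

an $O(n^{(\alpha-\delta)n})$ algorithm would decide satisfiability in time $2^{(1-\delta/2+o(1))N}$. This contradicts the choice of $k$ and $\Delta$. ∎

### 4.4 Proof of Theorem 3

For fixed $K$, we cannot spend one cluster on each auxiliary column. Instead, a large diagonal will force the two partitions to coincide.

Take $\eta,\Delta$ from ETH. Let $K$ be either a large constant or $\lceil\sqrt N\rceil$. Apply lemma 5 with $k=3$ and with $p=r$ the largest power of two satisfying $2^{5r}\le K$. Then $\log_2K<10r$, and $|\mathcal K|+|\mathcal L|\le K$ once $K$ is large enough. Add unused labels so that equality holds. The set $\Omega=\hat I\cup\hat J$ then has $n\le8\Delta N/r$ elements, so

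$$n\log_2K\le80\Delta N. \tag{4.2}$$

For each size vector, let $S$ be a penalty matrix on $\Omega$, and define

$$Z=\begin{pmatrix}0&Y\\-Y^T&0\end{pmatrix},\qquad X=\lambda I+Z-\frac{\gamma}{2\lambda}S,$$

where $\lambda$ is the least integer exceeding both $\gamma\|S\|$ and $4n^3(\|Z\|+1)$. Note that $\|X-\lambda I\|\le\|Z\|+1$.

Let $P\ne Q$ be partitions of $\Omega$ into $K$ clusters. Some pair of elements is together in exactly one of them, so $\|\Pi_P-\Pi_Q\|^2\ge2/n^2$. Consequently,

$$\|\Pi_P\Pi_Q\|^2=K-\tfrac12\|\Pi_P-\Pi_Q\|^2\le K-n^{-2}.$$

Since $\sqrt K-\sqrt{K-n^{-2}}\ge1/(2n^3)$, the triangle inequality and the choice of $\lambda$ give $e_X(P,Q)<e_X(P,P)$. Every optimal solution therefore has $P=Q$.

Symmetric and antisymmetric matrices are orthogonal. Hence

$$e_X(P,P)=\lambda^2K-\gamma n-\gamma\psi(P)+e_Z(P,P)+\frac{\gamma^2}{4\lambda^2}\,e_S(P,P),$$

and the last term lies in $[0,1/4]$. If $P$ is admissible, $e_Z(P,P)$ is twice the value of $e_Y$ at the restrictions of $P$ to $\hat I$ and $\hat J$. If $P$ is inadmissible, inequality 4.1 gives $e_Z(P,P)-\gamma\psi(P)\le-4$.

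By lemma 7, $\max e_X-\lambda^2K+\gamma n$ is therefore at least $2T_0$ exactly when a feasible labeling with the given sizes exists. Satisfiability reduces to at most $2^n$ instances of problem 1.2.

Choose $c>0$ with $240c\Delta<\eta$, and take $K_0\ge2^{1/c}$ large enough for the construction. For fixed $K\ge K_0$, we have $2^nK^{cn}\le K^{2cn}$. For $K=\lceil\sqrt N\rceil$, we have $n\le K^2$, and so $2^nn^{cn}\le K^{3cn}$. By inequality 4.2, either algorithm described in the theorem would decide satisfiability in time $O(2^{\eta N})$, contrary to ETH. ∎

## 5 Conclusion

Under SETH, enumerating the row partitions is an essentially optimal global method for block clustering. This holds for all fixed $K,L\ge2$, and for unrestricted $K,L$ when the number of columns is a sufficiently large multiple of the number of rows. Under ETH, square matrices already admit no single-exponential algorithm, although each mode alone does. The bounds apply to every global method, including any based on an exact DC reformulation. They are worst-case statements and do not conflict with the good behavior of local methods on particular data.

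The exact constant in the exponent for square matrices remains open. Our constructions also use entries of different magnitudes, so they do not settle the case of binary data.
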